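# How Smooth Must a Weight Be to Learn the Spectrum of a Graph Laplacian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosasco, Belkin and De Vito proved that a normalized graph Laplacian with a fixed, strictly positive weight on a $d$-dimensional domain converges at rate $n^{-1/2}$ if the weight has $d+1$ derivatives. Their bound is in the Hilbert–Schmidt norm of an auxiliary reproducing kernel Hilbert space (RKHS). We determine how much smoothness is needed. We study the $\ell_2$ error of the whole spectrum, in the worst case over all distributions on $[0,1]^d$ and over a $C^s$ ball of strictly positive symmetric weights, which need not be positive definite.

1. The error has exact order $n^{-1/2}$ for $s>d/2$ and $n^{-s/d}$ for $s<d/2$. At $s=d/2$ it has order $\sqrt{\log n/n}$ if $d$ is odd and $\sqrt{\log\log n/n}$ if $d$ is even. For $s\ge d/2$ no estimator has a better order, even if it knows the weight.
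2. The Hilbert–Schmidt bound already holds with $\lfloor d/2\rfloor+1$ derivatives. On the other hand, there is a $C^{d/2}$ weight for which no auxiliary RKHS of the required kind exists and no estimator attains the rate $n^{-1/2}$ uniformly over distributions.

**Keywords:** graph Laplacian, indefinite kernels, spectral convergence, minimax lower bounds, critical smoothness

## 1. Introduction

Spectral methods use a matrix built from $n$ random points in place of an integral operator. For a bounded positive definite kernel, the two spectra are within $O(n^{-1/2})$ in $\ell_2$, for every distribution and in every dimension (Rosasco et al., 2010, Proposition 10). The weight of a graph is positive but need not be positive definite. For such weights Rosasco et al. (2010) postulate an auxiliary RKHS (their Assumption A). They show that a Sobolev space serves, and gives the rate $n^{-1/2}$ in Hilbert–Schmidt norm, when the weight is of class $C^{d+1}$ (their Theorem 15 and Remark 19). We ask whether this demand for smoothness comes from the auxiliary space or from the learning problem itself.

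One line of earlier work concerns indefinite kernel matrices. Koltchinskii and Giné (2000) proved $\ell_2$ consistency of the spectrum for square integrable kernels and obtained rates under further spectral conditions. De Castro et al. (2017) gave finite sample bounds. For zonal kernels of Sobolev smoothness $s$ on a $d$-dimensional sphere, with uniform sampling, their rate is $(n/\log n)^{-s/(2s+d)}$, which is slower than $n^{-1/2}$ for every $s$. Araya Valdivia (2018) bounds individual eigenvalues when the spectral expansion converges absolutely and boundedly. For bounded matrices, Swartworth and Woodruff (2025) show that the largest single eigenvalue error is $n^{-1/2}$ up to logarithms, with no smoothness.

A second line concerns Laplacians and function spaces. Von Luxburg et al. (2008) treat isolated eigenvalues for continuous weights, Dias (2026) relaxes continuity, and Divol (2026) obtains relative bounds at fixed bandwidth under a gap condition. Schölpple and Steinwart (2023) identify $d/2$ as the threshold for placing an entire smoothness class inside an RKHS with bounded kernel. That result limits a method of proof, but it does not bound the error of any estimator. To our knowledge, the sharp $\ell_2$ rates for $C^s$ weights have not been determined before.

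We first prove an upper bound for every bounded symmetric kernel. The mean square error of the spectrum is at most a universal constant times the average of the first $n$ squared widths of the kernel. Eigenfunctions and spectral gaps do not enter the bound. For $C^s$ weights it gives the rate

$$
r_n=\begin{cases}
n^{-1/2}& s>d/2,\\
\sqrt{\log\log n/n}& s=d/2,\ d\text{ even},\\
\sqrt{\log n/n}& s=d/2,\ d\text{ odd},\\
n^{-s/d}& 0<s<d/2.
\end{cases}\tag{1}
$$

We then construct weights showing that all four rates are attained, and that no estimator can improve the first three. Parity enters because for even $d$ the critical smoothness is an integer. Bounded derivatives of that order give a Parseval inequality across scales, which a Hölder condition does not.

Several tools are borrowed. Repeated halving of a sample is a standard device, recently applied to random submatrices by Nenadov and Verlinde (2026). The determinant estimate in Lemma 3 adapts the information gain argument of Srinivas et al. (2010). The frequency splitting in Proposition 4 follows Brezis and Gallouet (1980). The example in even dimension is inspired by the construction of Jones and Fang (Fang, 1990) of Lipschitz functions whose uniform errors of affine approximation are not square summable.

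Section 2 fixes notation. Section 3 proves the upper bound for kernel matrices. Section 4 treats the Laplacian and contains the main results, Theorems 6 and 10. The longest construction is in Appendix A.

## 2. Notation and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $s$ and $d$. For a random variable $Y$ we write $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

### 2.1 Spectra

Let $A$ be a self-adjoint Hilbert–Schmidt operator, or an operator similar to one. List its positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and its negative eigenvalues as $\lambda_{-1}\le\lambda_{-2}\le\cdots$, padding each list with zeros. Put
$$
\lambda(A)=(\lambda_j)_{j\ne0},\qquad \delta(A,B)=\|\lambda(A)-\lambda(B)\|_{\ell_2}.
$$
This matching minimizes the $\ell_2$ distance between the spectra. We write $\delta^{(n)}$ for the same distance restricted to $|j|\le n$. Self-adjoint operators on the same space satisfy $\delta(A,B)\le\|A-B\|_{HS}$ (Kato, 1987).

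### 2.2 Kernels and their widths

Let $W$ be a bounded, measurable, symmetric real kernel on a measurable space $X$. Let $x_1,x_2,\dots$ be i.i.d. with law $\rho$. We denote by $L_W$ the integral operator on $L^2(\rho)$, and by $\mathbf W_n$ the matrix $(W(x_i,x_j)/n)_{i,j\le n}$. By Theorem 3.1 of Koltchinskii and Giné (2000),
$$
\delta(\mathbf W_n,L_W)\to0\quad\text{almost surely.}\tag{2}
$$
Their matrix has zero diagonal, which changes the distance by at most $\sup|W|/\sqrt n$.

Write $W_x=W(x,\cdot)$. With $\mu,\nu$ ranging over probability measures and $S$ over subspaces of $L^2(\nu)$, define
$$
w_k(\nu)^2=\sup_\mu\inf_{\dim S\le k}\int \operatorname{dist}(W_x,S)^2\,d\mu(x),\qquad
\varepsilon_n(W)^2=\sup_\nu\frac1n\sum_{k=0}^{n-1}w_k(\nu)^2 .
$$
The infimum is the sum of all but the $k$ largest eigenvalues of $\int W_x\otimes W_x\,d\mu$. It is also the squared distance in $L^2(\mu\otimes\nu)$ from $W$ to the kernels of rank at most $k$. The sequences $w_k(\nu)$ and $\varepsilon_n(W)$ are nonincreasing, and
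$$
w_n(\nu)\le\varepsilon_n(W),\qquad \sup|W|\le\sqrt n\,\varepsilon_n(W).\tag{3}
$$

### 2.3 Smoothness

For integer $s$, the space $C^s$ consists of the functions with bounded continuous derivatives up to order $s$. For other $s>0$, it consists of the functions in $C^{\lfloor s\rfloor}$ whose top derivatives are Hölder with exponent $s-\lfloor s\rfloor$. We use the usual norms, which dominate the supremum norm. The symbol $\nabla^r$ denotes the vector of all derivatives of order $r$. Whenever smoothness is discussed, $X=[0,1]^d$.

## 3. Integral Operators defined by an Indefinite Kernel

A matrix of size $n$ has at most $n$ nonzero eigenvalues, so it cannot reproduce the spectrum of a kernel that is far from rank $n$. The next theorem shows that errors of low rank approximation also control the spectral error from above.

**Theorem 1.** *There is a universal constant $C$ such that, for every bounded measurable symmetric $W$, every $\rho$, and all $n\ge1$ and $q\ge2$,*
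$$
\|\delta(\mathbf W_n,L_W)\|_{L^q}\le C\sqrt q\,\varepsilon_n(W).
$$

### 3.1 Two matrix inequalities

The proof uses two deterministic lemmas. The first bounds the effect of reweighting a matrix.

**Lemma 2.** *Let $A,E$ be real symmetric matrices with $\|E\|\le1$. Suppose that $E=Z+Z^\top$ with $Z=Z_1+Z_2$. Then*
$$
\delta^{(n)}\big(A,(I+E)^{1/2}A(I+E)^{1/2}\big)\le6\big(\|AZ_1\|_{HS}+\sqrt{2n}\,\|AZ_2\|\big).
$$

**Proof.** For $0\le t<1$ put $G=I+tE$ and $A_t=G^{1/2}AG^{1/2}$. By Rellich's theorem (Kato, 1966, Chapter II), this analytic symmetric family has analytic eigenvalues $\alpha_k$ and analytic orthonormal eigenvectors $u_k$.

The vector $v_k=G^{-1/2}u_k$ satisfies $AGv_k=\alpha_kv_k$. Differentiating in $t$ gives
$$
\alpha_k'=u_k^\top A_t'u_k=2\alpha_k\,v_k^\top G^{1/2}(G^{1/2})'v_k=\alpha_k\,v_k^\top Ev_k .
$$
Consequently
$$
\alpha_k'=2(AGv_k)^\top Zv_k=2\,u_k^\top G^{1/2}AZG^{-1/2}u_k .
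$$
Any $2n$ of these derivatives therefore form a vector of Euclidean norm at most
$$
2\sqrt{\frac{1+t}{1-t}}\,\big(\|AZ_1\|_{HS}+\sqrt{2n}\,\|AZ_2\|\big).
$$
Outside a discrete set of times, $(\lambda_j(A_t))_{|j|\le n}$ locally consists of at most $2n$ of the branches $\alpha_k$, together with zeros. Integrate over $t$, using continuity at $t=1$ and $\int_0^1\sqrt{(1+t)/(1-t)}\,dt<3$. ∎

For a symmetric $N\times N$ matrix $A=\sum_i\alpha_iu_iu_i^\top$ with orthonormal $u_i$, put
$$
\Phi(A)=\sum_{x=1}^N\sum_{i,j}\min(\alpha_i^2,\alpha_j^2)\,u_i(x)^2u_j(x)^2 .
$$
The second lemma bounds this expression with no assumption on the eigenvectors.

**Lemma 3.** *Let $\phi_1,\dots,\phi_N$ be the columns of $A$, and let $\omega_0\ge\omega_1\ge\cdots\ge0$ be square summable. Suppose that, for every probability vector $\pi$ and every $k\ge0$, the sum of all but the $k$ largest eigenvalues of $T_\pi=\sum_x\pi_x\phi_x\phi_x^\top$ is at most $\omega_k^2$. Then*
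$$
\Phi(A)\le220\sum_{k\ge0}\omega_k^2 .
$$

**Proof.** For $t>0$ define
$$
v_x(t)=t\,\phi_x^\top(tI+A^2)^{-1}\phi_x=\sum_i\frac{t\alpha_i^2}{t+\alpha_i^2}\,u_i(x)^2,
$$
and put $v_x(0)=0$. If $\phi_x\neq0$, this function increases continuously and strictly from $0$ to $|\phi_x|^2$. Since $\min(a,b)\le2ab/(a+b)$,
$$
\Phi(A)\le2\sum_{x,j}u_j(x)^2v_x(\alpha_j^2)
=2\int_0^\infty\sum_{x,j}u_j(x)^2\,\mathbf 1\{v_x(\alpha_j^2)>\theta\}\,d\theta .
$$
Fix $\theta>0$. Only indices with $|\phi_x|^2>\theta$ contribute. For those, define $t_x$ by $v_x(t_x)=\theta$. Then
$$
\sum_ju_j(x)^2\,\mathbf 1\{\alpha_j^2>t_x\}\le2\sum_j\frac{\alpha_j^2}{t_x+\alpha_j^2}u_j(x)^2=\frac{2\theta}{t_x}.
$$
Let $M=M(\theta)$ be the sum of $\theta/t_x$ over these indices. We have shown that
$$
\Phi(A)\le4\int_0^\infty M(\theta)\,d\theta.\tag{4}
$$

Suppose $M>0$, and relabel the contributing indices so that $t_1\ge t_2\ge\cdots$. Put $B_i=I+\sum_{l\le i}\phi_l\phi_l^\top/t_l$. Since $\sum_x\phi_x\phi_x^\top=A^2$, we have $B_i\preceq I+A^2/t_i$. Hence
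$$
\frac{\det B_{i-1}}{\det B_i}=1-\frac{\phi_i^\top B_i^{-1}\phi_i}{t_i}\le1-\frac{\theta}{t_i}\le e^{-\theta/t_i}.
$$
Multiplying these inequalities and taking $\pi_x=\theta/(Mt_x)$ gives
$$
M\le\log\det\Big(I+\frac M\theta T_\pi\Big).
$$

By hypothesis, the $k$th largest eigenvalue of $T_\pi$ is at most $2\omega_{\lfloor k/2\rfloor}^2/k$. Let $K=K(\theta)$ be the number of $k\ge0$ with $\omega_k^2>\theta/2$. The eigenvalues after the $K$th contribute at most $M\omega_K^2/\theta\le M/2$ to the logarithm of the determinant. For the first $K$ we use $\log(1+ab)\le\sqrt a+\sqrt b$ with $a=M/k$. This gives
$$
\frac M2\le2\sqrt{MK}+\sqrt{\frac2\theta}\sum_{k=1}^K\omega_{\lfloor k/2\rfloor}.
$$
Now $2\sqrt{MK}\le M/4+4K$, and $k\le K(\theta)$ holds exactly when $\theta<2\omega_{k-1}^2$. Integration and the Cauchy–Schwarz inequality yield
$$
\int_0^\infty M\,d\theta\le32\sum_{k\ge0}\omega_k^2+16\sum_{k\ge1}\omega_{\lfloor k/2\rfloor}\omega_{k-1}\le55\sum_{k\ge0}\omega_k^2 .
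$$
Together with (4), this proves the lemma. ∎

### 3.2 Bounds on eigenvalues

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_n(W)$. For $|j|>n$ we have $\lambda_j(\mathbf W_n)=0$, while $\sum_{|j|>n}\lambda_j(L_W)^2\le w_n(\rho)^2\le\varepsilon^2$. By (2), almost surely,
$$
\delta(\mathbf W_n,L_W)\le\varepsilon+\sum_{j\ge0}\delta^{(n)}(\mathbf W_{2^jn},\mathbf W_{2^{j+1}n}).\tag{5}
$$

Fix $j$, and put $N=2^jn$ and $A=\mathbf W_{2N}$. Let $D_x$ be the projection on the $x$th coordinate of $\mathbb R^{2N}$. With independent uniform signs $\xi_i$, set
$$
E=\sum_{i=1}^N\xi_i(D_i-D_{N+i}).
$$
Apart from zero rows and columns, $B=(I+E)^{1/2}A(I+E)^{1/2}$ is the kernel matrix of a sample containing one point from each pair $\{x_i,x_{N+i}\}$. By exchangeability, $\delta^{(n)}(B,A)$ has the same law as the $j$th term of the sum in (5).

Condition on the $2N$ points and let $\nu$ be their empirical measure. Write $A=\sum_i\alpha_iu_iu_i^\top$ with $|\alpha_1|\ge|\alpha_2|\ge\cdots$, and put $\alpha_{2N+1}=0$. Let $r=2^{\lfloor j/2\rfloor+1}n$, so that $2n\le r\le2N$. Let $P$ be the projection on the span of $u_1,\dots,u_r$.

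For a symmetric matrix $H$, let $\mathcal T(H)$ be the lower triangular part of $PHP$ in the basis $(u_i)$, with the diagonal halved. Put
$$
Z_1=\mathcal T(E),\qquad Z_2=\tfrac12(I-P)E(I+P).
$$
Then $Z_1+Z_1^\top=PEP$ and $Z_2+Z_2^\top=E-PEP$, so Lemma 2 applies. Since $\sum_{i>n}\alpha_i^2\le w_n(\nu)^2\le\varepsilon^2$ and $r\ge 2n$,
$$
\|AZ_2\|\le|\alpha_{r+1}|\le\varepsilon\sqrt{2/r}.\tag{6}
$$

The columns of $A$ are the images of the functions $W_{x_i}/\sqrt{2N}$ under an isometry of $L^2(\nu)$ into $\mathbb R^{2N}$. The columns of $PA$ are their projections on a subspace of dimension $r$. Thus $PA$ satisfies the hypothesis of Lemma 3 with $\omega_k^2=w_k(\nu)^2/(2N)$ for $k<r$ and $\omega_k=0$ for $k\ge r$. It follows that
$$
\sum_x\|A\mathcal T(D_x)\|_{HS}^2\le\sum_x\sum_{l\le i\le r}\alpha_i^2u_i(x)^2u_l(x)^2\le\Phi(PA)\le110\,\frac rN\,\varepsilon^2,
$$
where we used $\varepsilon_r(W)\le\varepsilon$.

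Vectors $y_i$ in a Hilbert space satisfy the Khintchine–Kahane inequality $(\mathbb E\|\sum\xi_iy_i\|^q)^{1/q}\le C\sqrt q\,(\sum\|y_i\|^2)^{1/2}$. We apply it to $AZ_1$ and combine the result with (6) and Lemma 2:
$$
\|\delta^{(n)}(B,A)\|_{L^q}\le C\varepsilon\Big(\sqrt{qr/N}+\sqrt{n/r}\Big)\le C\sqrt q\,2^{-j/4}\varepsilon .
$$
This bound does not depend on the points. Summing over $j$ in (5) completes the proof. ∎

### 3.3 Widths of smooth kernels

**Proposition 4.** *If $W\in C^s(X\times X)$ is symmetric and $n\ge16$, then $\varepsilon_n(W)\le C\|W\|_{C^s}\,r_n$, with $r_n$ as in (1).*

**Proof.** Assume $\|W\|_{C^s}\le1$ and fix $\nu$. By higher order reflection and a cut-off, extend $W$ in its first variable to a $2\pi$-periodic function whose $C^s$ norm is bounded uniformly in the second variable. Let $c_\xi\in L^2(\nu)$, $\xi\in\mathbb Z^d$, be the Fourier coefficients of $x\mapsto W_x$. Passing to complex scalars does not change the widths.

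Fix a smooth function $\eta$ with values in $[0,1]$, supported in the unit ball and equal to $1$ near the origin. Jackson's estimate gives, for $R\ge1$,
$$
\sup_x\Big\|W_x-\sum_{|\xi|\le R}\eta(\xi/R)e^{i\xi\cdot x}c_\xi\Big\|_{L^2(\nu)}\le CR^{-s}.\tag{7}
$$
For $k\ge3^d$ put $R_k=k^{1/d}/3$. At most $k$ frequencies satisfy $|\xi|\le R_k$. Hence $w_k(\nu)\le C(k+1)^{-s/d}$ for all $k\ge0$. Summing the squares proves the claim, except when $d$ is even and $s=d/2$.

In that case $s$ is an integer, and Parseval's identity gives $\sum_\xi|\xi|^d\|c_\xi\|^2\le C$. So the operator
$$
Tz=\sum_{\xi\ne0}z_\xi|\xi|^{d/2}c_\xi
$$
from $\ell_2$ to $L^2(\nu)$ has singular values $\beta_k$ with $\sum_k\beta_k^2\le C$.

Use (7) with $R=\Lambda R_k$, where $\Lambda\ge2$. The terms with $|\xi|\le R_k$ lie in a fixed subspace of dimension at most $k$. The other terms add up to $Tz(x)$, where
$$
|z(x)|^2\le\sum_{R_k<|\xi|\le\Lambda R_k}|\xi|^{-d}\le C\log\Lambda .
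$$
Adding the first $k$ left singular vectors of $T$ to the subspace gives
$$
w_{2k}(\nu)^2\le C\big(\Lambda^{-d}k^{-1}+\beta_{k+1}^2\log\Lambda\big).
$$
Therefore $\sum_{k<n}w_k(\nu)^2\le C(\Lambda^{-d}\log n+\log\Lambda)$. Take $\Lambda=\log n$. ∎

## 4. Sharp Rates for the Asymmetric Graph Laplacian

A *weight* is a measurable symmetric kernel with $0<\inf W\le\sup W<\infty$. Its degree functions are $m=\int W_y\,d\rho(y)$ and $m_n=\frac1n\sum_{i\le n}W_{x_i}$. The population and empirical Laplacians are
$$
\mathbb L=I-m^{-1}L_W,\qquad \mathbf L=I-\operatorname{diag}(m_n(x_i))^{-1}\mathbf W_n .
$$
We measure the error of the whole spectrum by
$$
\Delta_n=\delta(I-\mathbf L,\,I-\mathbb L).
$$

**Proposition 5.** *Let $W$ be a weight on any measurable space. For all $n\ge1$ and $q\ge2$,*
$$
c\sup_\nu w_n(\nu)\le\sup_\rho\|\Delta_n\|_{L^q}\le C\sqrt q\,\varepsilon_n(W),
$$
*where $c$ and $C$ depend only on $\inf W$ and $\sup W$. In particular, for $0<a<1/2$, we have $\sup_\rho\|\Delta_n\|_{L^2}=O(n^{-a})$ if and only if $\sup_\nu w_k(\nu)=O(k^{-a})$.*

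**Proof.** The operator $I-\mathbb L$ is similar to $L_{\widetilde W}$, where $\widetilde W(x,y)=W(x,y)/\sqrt{m(x)m(y)}$. Multiplication by functions of one variable does not increase the rank of a kernel. Hence $\varepsilon_n(\widetilde W)\le\varepsilon_n(W)/\inf W$.

The matrix $I-\mathbf L$ is similar to the symmetric matrix defined in the same way with $m_n$. The Hilbert–Schmidt distance of that matrix from $\widetilde{\mathbf W}_n$ is at most
$$
C\Big(\frac1n\sum_i|m_n(x_i)-m(x_i)|^2\Big)^{1/2}.
$$
Conditioning on $x_i$ and applying Hoeffding's inequality gives $\|m_n(x_i)-m(x_i)\|_{L^q}\le C\sqrt{q/n}$. The upper bound now follows from Minkowski's inequality, (3), and Theorem 1 applied to $\widetilde W$.

For the lower bound, note that $I-\mathbf L$ has rank at most $n$. Thus $\Delta_n$ is at least the $L^2(\rho\otimes\rho)$ distance from $\widetilde W$ to the kernels of rank at most $n$. That distance is at least $1/\sup W$ times the corresponding distance for $W$. Take $\rho=(\mu+\nu)/2$, so that $\rho\otimes\rho\ge\frac14\mu\otimes\nu$, and optimize over $\mu$ and $\nu$. ∎

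We now consider the class of weights
$$
\mathcal W^s=\{W\text{ symmetric on }X\times X:\ \|W-1\|_{C^s}\le1/2\},\qquad X=[0,1]^d .
$$
For a given weight, let
$$
\mathcal M_n(W)=\inf_{\hat\lambda}\sup_\rho\big(\mathbb E\|\hat\lambda-\lambda(I-\mathbb L)\|_{\ell_2}^2\big)^{1/2}.
$$
The infimum is over all estimators based on $x_1,\dots,x_n$ and full knowledge of $W$. The supremum is over all Borel probability measures on $X$.

**Theorem 6.** *Let $d\ge1$ and $s>0$, and let $r_n$ be given by (1). For all sufficiently large $n$, the following statements hold with constants depending only on $s$ and $d$.*

1. *For every $W\in\mathcal W^s$, every $\rho$ and every $\tau>0$, we have $\Delta_n\le Cr_n\sqrt\tau$ with probability at least $1-2e^{-\tau}$.*
2. *The worst case error of the graph Laplacian satisfies*
$$
c\,r_n\le\sup_{W\in\mathcal W^s}\sup_\rho\|\Delta_n\|_{L^2}\le C\,r_n .
$$
3. *If $s\ge d/2$, then $\sup_{W\in\mathcal W^s}\mathcal M_n(W)\ge c\,r_n$. If $s<d/2$, then $\sup_{W\in\mathcal W^s}\mathcal M_n(W)\ge c\,(n\log n)^{-s/d}$.*

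The lower bounds need some preparation.

### 4.1 Reduction to singular values

Let $F$ be a real function on $\mathbb R^d\times\mathbb R^d$, not necessarily symmetric, with $\|F\|_{C^s}\le1$. For a probability measure $\mu$ on $X$, let $\sigma(\mu)$ be the decreasing sequence of singular values of the integral operator with kernel $F$ from $L^2(X,dy)$ to $L^2(\mu)$. Define
$$
\mathcal R_n(F)=\inf_{\hat\sigma}\sup_\mu\big(\mathbb E\|\hat\sigma-\sigma(\mu)\|_{\ell_2}^2\big)^{1/2},
$$
where $\hat\sigma$ is a possibly randomized estimator based on $n$ draws from $\mu$.

**Lemma 7.** *There is a constant $\kappa=\kappa(s,d)>0$ with the following property. For each such $F$ there are a weight $W_F\in\mathcal W^s$ and measures $\rho_\mu$ for which*
$$
\lambda_{-k}(I-\mathbb L)=-\kappa\,\sigma_k(\mu),\qquad k\ge1 .
$$
*Moreover, $\mathcal M_n(W_F)\ge\kappa\,\mathcal R_n(F)$.*

**Proof.** Choose four homotheties $\iota_{1,\pm},\iota_{2,\pm}$ that map $[-1,2]^d$ onto disjoint cubes in the interior of $X$. Let $\zeta\in C_c^\infty((-1,2)^d)$ equal $1$ on $X$. For signs $a,b$ and $x,y\in[-1,2]^d$, define
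$$
U(\iota_{1,a}x,\iota_{2,b}y)=ab\,\zeta(x)\zeta(y)F(x,y),
$$
and put $U=0$ elsewhere. For $\kappa$ small enough, the weight
$$
W_F(x,y)=1+2\kappa\,\big(U(x,y)+U(y,x)\big)
$$
belongs to $\mathcal W^s$.

Let $\rho_\mu$ be the average of four measures: the images of $\mu$ under $\iota_{1,\pm}$ and the images of Lebesgue measure on $X$ under $\iota_{2,\pm}$. The signs cancel on integration, so $m\equiv1$ and $I-\mathbb L=L_{W_F}$.

This operator fixes the constants. On functions of the form $f(\iota_{i,a}x)=af_i(x)$ it acts as
$$
\kappa\begin{pmatrix}0&F\\F^*&0\end{pmatrix},
$$
where $F$ also denotes the integral operator. It vanishes on the orthogonal complement of these two subspaces. This identifies its negative eigenvalues. Finally, $n$ draws from $\rho_\mu$ can be simulated from $n$ draws from $\mu$, which gives the inequality between the risks. ∎

The next lemma shows that, when the singular values are separated, their individual variances add up to a lower bound for every estimator.

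**Lemma 8.** *Suppose that $|F|\le1$ and $F(x,y)=\sum_{k=1}^Kf_k(x)e_k(y)$ on $X\times X$. Assume that the $e_k$ are orthonormal in $L^2(X,dy)$, and that the $f_k$ are orthogonal in $L^2(\mu_0)$ for a probability measure $\mu_0$. Put*
$$
\sigma_k^2=\int f_k^2\,d\mu_0,\qquad V=\sum_{k=1}^K\frac{\operatorname{Var}_{\mu_0}(f_k^2)}{\sigma_k^2}.
$$
*If the numbers $0,\sigma_1^2,\dots,\sigma_K^2$ are pairwise at least $\gamma>0$ apart and $V\ge\gamma$, then*
$$
\mathcal R_n(F)\ge c\sqrt{V/n}\qquad\text{for all }n\ge C\gamma^{-15},
$$
*where $c$ and $C$ are universal.*

**Proof.** Order the $\sigma_k$ decreasingly. We have $\sum_kf_k(x)^2=\int_X F(x,y)^2dy\le1$, and hence $K\gamma\le\sum_k\sigma_k^2\le1$.

The functions $h_k=(f_k^2-\sigma_k^2)/(2\sigma_k)$ are centered under $\mu_0$ and satisfy $\sum_k|h_k|\le\gamma^{-1/2}$. Their Gram matrix has trace $V/4$. Let $o_j\in\mathbb R^K$ be its orthonormal eigenvectors, with eigenvalues $\beta_j^2$. Keep only the indices with $\beta_j^2\ge V/(8K)$. These eigenvalues sum to at least $V/8$, and each is at least $\gamma^2/8$.

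The corresponding functions $g_j=\beta_j^{-1}\sum_ko_{jk}h_k$ are centered and orthonormal. They satisfy
$$
|g_j|\le\sqrt8\,\gamma^{-3/2},\qquad\int h_kg_j\,d\mu_0=\beta_jo_{jk}.
$$
For a vector of signs $\xi$, put
$$
g_\xi=\frac1{4\sqrt n}\sum_j\xi_jg_j,\qquad d\mu_\xi=(1+g_\xi)\,d\mu_0 .
$$
Then $|g_\xi|\le b:=\gamma^{-5/2}n^{-1/2}\le\gamma/4$, so $\mu_\xi$ is a probability measure.

The numbers $\sigma_k(\mu_\xi)^2$ are the eigenvalues of $\operatorname{diag}(\sigma_k^2)+H$, where $H_{kl}=\int f_kf_lg_\xi\,d\mu_0$ and $\|H\|\le b$. Weyl's inequality gives $|\sigma_k(\mu_\xi)^2-\sigma_k^2|\le b$. Taking the Schur complement with respect to the other coordinates then gives
$$
|\sigma_k(\mu_\xi)^2-\sigma_k^2-H_{kk}|\le\frac{b^2}{\gamma-2b}\le\frac{2b^2}\gamma .
$$
We expand the square root and use $H_{kk}/(2\sigma_k)=\int h_kg_\xi\,d\mu_0$. The result is
$$
\|\sigma(\mu_\xi)-\theta_\xi\|\le C\sqrt K\,b^2\gamma^{-3/2}\le\frac{C\gamma^{-7}}n,
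\qquad\text{where}\quad
\theta_\xi=\sigma(\mu_0)+\frac1{4\sqrt n}\sum_j\xi_j\beta_jo_j .\tag{8}
$$

If $\xi$ and $\xi'$ differ in one sign, then $\chi^2(\mu_\xi,\mu_{\xi'})\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Under the uniform prior on $\xi$, any guess of $\xi_j$ is therefore wrong with probability at least $1/4$.

Following Assouad's argument (Tsybakov, 2009), apply this to the sign of $\langle\hat\sigma-\sigma(\mu_0),o_j\rangle$ and sum over $j$:
$$
\max_\xi\mathbb E_\xi\|\hat\sigma-\theta_\xi\|^2\ge\sum_j\frac{\beta_j^2}{64n}\ge\frac V{512\,n}.
$$
For $n\ge C\gamma^{-15}$, the error in (8) is at most half of $\sqrt{V/(512n)}$. The triangle inequality completes the proof. ∎

Since $\sum_k\sigma_k^2\le1$, the quantity $V$ satisfies
$$
\sum_k\frac{\int f_k^4\,d\mu_0}{\int f_k^2\,d\mu_0}-1\le V\le\sum_k\sup_X|f_k|^2 .\tag{9}
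$$

### 4.2 Weights that attain the bounds

At the critical smoothness, $V$ can be made arbitrarily large. The two critical rates reflect how small the separation $\gamma$ becomes in the process.

**Proposition 9.** *Let $s=d/2$. For every sufficiently large integer $\ell$ there are $F$ and $\mu_0$ satisfying the hypotheses of Lemma 8, with $\|F\|_{C^s}\le1$, $V\ge c\ell$, and*
$$
\gamma^{-1}\le2^{C\ell}\quad\text{if $d$ is odd},\qquad
\gamma^{-1}\le\exp(2^{C\ell})\quad\text{if $d$ is even}.
$$

**Proof.** The even case is proved in Appendix A. Let $d$ be odd, and let $\mu_0$ be Lebesgue measure on $X$.

Take a nonzero compactly supported $\psi\in C^{d+1}(\mathbb R^d)$ for which the functions $\psi(2^jx-l)$, with $j\in\mathbb Z$ and $l\in\mathbb Z^d$, are orthogonal. A tensor product of wavelets of Daubechies (1988) has this property. At each level $j\ge j_0$, select a number of order $2^{jd}$ of these functions, with disjoint supports inside $X$. List them level by level as $\psi_1,\psi_2,\dots$. The level $j(k)$ of $\psi_k$ then satisfies $2^{j(k)d}\asymp k$.

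List the vectors $v_k\in\{1,2,\dots\}^d$ by increasing length, so that $|v_k|\le Ck^{1/d}$. Put
$$
e_k(y)=\sqrt2\cos(2\pi v_k\cdot y).\tag{10}
$$
With $K=2^\ell$, define $f_k=c_0k^{-1/2}\psi_k$ and $F=\sum_{k\le K}f_k\otimes e_k$.

Let $F_j$ be the sum of the terms of level $j$. Their supports are disjoint, so $\|\nabla^rF_j\|_\infty\le Cc_02^{j(r-s)}$ for $0\le r\le\lfloor s\rfloor+1$. Derivatives up to order $\lfloor s\rfloor$ are therefore summable over $j$. At two points a distance $t$ apart, the values of $\nabla^{\lfloor s\rfloor}F$ differ by at most
$$
Cc_0\sum_j\min(2^{-j/2},\,t2^{j/2})\le Cc_0\sqrt t .
$$
Thus $\|F\|_{C^s}\le1$ for a small constant $c_0$ independent of $K$.

We have $\int f_k^4/\int f_k^2=c/k$, so (9) gives $V\ge c\ell$ for large $\ell$. Also $\sigma_k^2=c'k^{-1}2^{-j(k)d}$, and hence $\sigma_k^2-\sigma_{k+1}^2\ge\sigma_k^2/(k+1)\ge ck^{-3}$. We may take $\gamma=cK^{-3}$. ∎

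**Proof of Theorem 6.** Propositions 4 and 5 give $\|\Delta_n\|_{L^q}\le C\sqrt q\,r_n$. This contains the upper bound in item 2. Item 1 is trivial for $\tau\le\log2$, and otherwise follows from Markov's inequality with $q=\max(2,\tau)$.

The graph Laplacian is itself an estimator. So for $s\ge d/2$ the lower bound in item 2 follows from item 3. By Lemma 7, item 3 follows from lower bounds on $\mathcal R_n(F)$.

*The case $s>d/2$.* Apply Lemma 8 with $K=1$, $e_1=1$, $f_1(x)$ a small multiple of the cosine of the first coordinate of $x$, and Lebesgue measure.

*The case $s=d/2$.* Apply Proposition 9 and Lemma 8, with $\ell=\lfloor c\log n\rfloor$ for odd $d$ and $\ell=\lfloor c\log\log n\rfloor$ for even $d$. For $c$ small and $n$ large, the condition $n\ge C\gamma^{-15}$ holds.

*The case $s<d/2$.* Divide $X$ into $K=N^d$ equal cubes with centers $z_k$. Take $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\chi(0)=1$. With $e_k$ as in (10), put
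$$
F(x,y)=c_0N^{-s}\sum_{k\le K}\chi(N(x-z_k))\,e_k(y).
$$
Then $\|\nabla^rF\|_\infty\le Cc_0N^{r-s}$ for $r\le\lfloor s\rfloor+1$, so $\|F\|_{C^s}\le1$ for small $c_0$. If $\mu=\sum_kp_k\delta_{z_k}$, the singular values are the numbers $c_0K^{-s/d}\sqrt{p_k}$.

First take $p$ uniform and $2n\le K\le Cn$. By Lemma 7, $I-\mathbb L$ has $K$ eigenvalues equal to $-\kappa c_0K^{-s/d-1/2}$. At least half of them are matched with zeros, so $\Delta_n\ge cn^{-s/d}$ for every sample. This proves item 2.

For item 3 we use Theorem 1 of Han et al. (2018). For $n\gtrsim K/\log K$, it shows that the minimax expected $\ell_1$ error in estimating a sorted probability vector of length $K$ from $n$ draws is at least a constant times $\sqrt{K/(n\log n)}$.

Take $K\asymp n\log n$, so that this error is bounded below by a constant. An estimate $u$ of the sorted vector $\sqrt p$ may be projected onto the unit ball of $\mathbb R^K$ without increasing its error. After projection,
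$$
\sum_k|u_k^2-p_k|\le2\|u-\sqrt p\|_{\ell_2},
$$
with $p$ sorted. Hence $\mathcal R_n(F)\ge cK^{-s/d}$, as required. ∎

### 4.3 The auxiliary reproducing kernel Hilbert space

Assumption A of Rosasco et al. (2010) requires, among other things, an RKHS $\mathcal H$ with a bounded continuous kernel $K^{\mathcal H}$ such that
$$
W_x/m\in\mathcal H\ \text{ for all }x,\qquad\sup_x\|W_x/m\|_{\mathcal H}<\infty.\tag{11}
$$
Their Theorem 15 compares the following operators on $\mathcal H$:
$$
A_{\mathcal H}f=\frac1m\int f(x)W_x\,d\rho(x),\qquad A_nf=\frac1{n\,m_n}\sum_{i\le n}f(x_i)W_{x_i}.
$$
The next theorem shows that $\lfloor d/2\rfloor+1$ is the least number of derivatives for which this approach applies to every weight. Its first item is a small modification of their proof. The second rests on the examples above.

**Theorem 10.** *Let $X=[0,1]^d$.*

1. *Let $s=\lfloor d/2\rfloor+1$, let $W$ be a weight in $C^s(X\times X)$, and let $\mathcal H$ be the Sobolev space $H^s((0,1)^d)$. Then (11) holds for every $\rho$, and $\|A_n-A_{\mathcal H}\|_{HS}\le C\sqrt{\tau/n}$ with probability at least $1-2e^{-\tau}$. Here $C$ depends only on $d$, $\inf W$ and $\|W\|_{C^s}$.*
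2. *There is a single weight $W\in\mathcal W^{d/2}$ such that $\sqrt n\,\mathcal M_n(W)\to\infty$. For this weight, (11) fails for every $\rho$ and every RKHS with a bounded continuous kernel.*

**Proof.** For item 1, the functions $W_x$, $m$, $m_n$, $1/m$ and $1/m_n$ are uniformly bounded in $C^s$, and hence in $H^s$. Since $s>d/2$, the space $H^s$ is an RKHS with a bounded continuous kernel, and $\|fg\|_{H^s}\le C\|f\|_{H^s}\|g\|_{H^s}$ (Adams and Fournier, 2003, Theorem 4.39). This gives (11).

Put $T=mA_{\mathcal H}$ and $T_n=m_nA_n$. Then
$$
A_n-A_{\mathcal H}=\frac{m-m_n}{m\,m_n}\,T+\frac1{m_n}(T_n-T).
$$
The operator $T_n$ is an average of the i.i.d. rank one operators $f\mapsto f(x_i)W_{x_i}$. These have mean $T$ and bounded Hilbert–Schmidt norm. Likewise, $m_n$ is an average of bounded i.i.d. elements of $H^s$ with mean $m$. Two applications of Hoeffding's inequality in Hilbert spaces (Rosasco et al., 2010, inequality (4)), together with the product estimate, prove the bound.

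For item 2, let $s=d/2$ and choose disjoint cubes $X_i\subset X$, $i\ge1$, with sides $t_i>0$. Put $a_i=c\,2^{-i}t_i^s$. Proposition 9 provides a function $F_i$ whose value of $V$ satisfies $V_i\ge i/a_i^2$.

Transfer $a_i(W_{F_i}-1)$ to $X_i\times X_i$ by a homothety and extend it by zero. For $c$ small, the resulting function has $C^s$ norm at most $2^{-i-1}$. Let $W$ be $1$ plus the sum of these functions, so that $W\in\mathcal W^s$.

The proof of Lemma 7 applies to the transferred measures on $X_i$, with $\kappa a_i$ in place of $\kappa$. By Lemma 8, for each $i$ and all sufficiently large $n$,
$$
n\,\mathcal M_n(W)^2\ge c\,a_i^2V_i\ge c\,i .
$$
This proves that $\sqrt n\,\mathcal M_n(W)\to\infty$.

Suppose that (11) holds. Then $W(x,y)=\langle W_x/m,\,m(y)K^{\mathcal H}_y\rangle$. After adding one dimension, we can write $W(x,y)-1=\langle p(x),q(y)\rangle$, where $p$ and $q$ are bounded by some constant $B$ and $q$ is continuous. Restricting to the appropriate subcubes gives
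$$
2\kappa a_iF_i(x,y)=\langle p_i(x),q_i(y)\rangle\quad\text{on }X\times X,
$$
with the same bound. Writing $F_i=\sum_kf_k\otimes e_k$, we get $2\kappa a_if_k(x)=\langle p_i(x),\int_X q_ie_k\,dy\rangle$. Bessel's inequality and (9) now give
$$
4\kappa^2i\le4\kappa^2a_i^2\sum_k\sup_X|f_k|^2\le B^4 .
$$
This is false for large $i$. ∎

**Remark 11.** The lower bounds are worst case statements over $\rho$, and the example in even dimension uses measures with atoms. We do not claim the same rates for measures whose densities are bounded above and below. For $s<d/2$, Theorem 6 determines the order of the error of the graph Laplacian, but it leaves a factor $(\log n)^{s/d}$ between that order and the lower bound for arbitrary estimators.

## Appendix A. The critical example in even dimension

**Proof of Proposition 9 for even $d$.** Here $s=d/2$ is a positive integer. We superpose narrow logarithmic spikes at many scales, adding a spike only where the derivative accumulated so far is small. The measure $\mu_0$ is placed on the tips of the spikes.

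*Step 1: the spikes.* Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$ and $\chi=1$ near $[-\frac14,\frac14]^d$. Put
$$
\psi(x)=\frac1\ell\sum_{i=0}^{\ell-1}\chi(2^ix).
$$
Then $0\le\psi\le1$ and $\psi(0)=1$. Derivatives of positive order of different summands have disjoint supports. Consequently
$$
\|\nabla^r\psi\|_\infty\le C2^{\ell r}\quad(0\le r\le s+1),\qquad
\|\nabla^r\psi\|_2^2\le C/\ell\quad(0\le r\le s).
$$
For $r\ge1$ the second bound follows from $\ell^{-2}\sum_{i<\ell}2^{i(2r-d)}\le1/\ell$. For $r=0$ it follows from the triangle inequality.

At level $j\ge1$, divide $X$ into $N_j=h_j^{-d}$ cubes of side $h_j=2^{-(d+2)\ell j}$. For two such cubes $Q,R$ with centers $z_Q,z_R$, define
$$
B_{QR}(x,y)=a\,h_j^s\,\psi\Big(\frac{x-z_Q}{h_j}\Big)\chi\Big(\frac{y-z_R}{h_j}\Big),\qquad a=c_02^{-\ell s}.
$$
This function is supported in the interior of the cell $Q\times R$. For a small constant $c_0$,
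$$
|\nabla^sB_{QR}|\le1,\qquad|\nabla^{s+1}B_{QR}|\le\frac{2^\ell}{h_j},\qquad
\int|\nabla^sB_{QR}|^2\le\frac{Ca^2}\ell\,|Q\times R|.\tag{12}
$$

*Step 2: keeping the derivatives bounded.* Start from $F_0=0$. Call a cell of level $j$ *free* if $|\nabla^sF_{j-1}|\le2$ throughout it. We will put
$$
F_j=F_{j-1}+\sum_{Q\times R\text{ free}}c_{QR}B_{QR},\qquad|c_{QR}|\le1 .
$$
The estimates in this step hold for every such choice of coefficients. By induction, $|\nabla^sF_j|\le3$. Since $F_j$ is supported in $X\times X$, it follows that $\|F_j\|_{C^s}\le C$.

By (12), $|\nabla^{s+1}F_{j-1}|\le2^{\ell+1}/h_{j-1}$, where $h_0=1$. For large $\ell$, the oscillation of $\nabla^sF_{j-1}$ on a cell of level $j$ is therefore at most
$$
C2^{-(d+1)\ell}\le a^2/\ell\le1.\tag{13}
$$
Each $\nabla^sB_{QR}$ has mean zero on its cell and modulus at most $1$. By (13), the $L^2$ inner product of $\nabla^sF_{j-1}$ with $\nabla^s(F_j-F_{j-1})$ is at most $a^2/\ell$. Together with (12), this gives
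$$
\|\nabla^sF_j\|_2^2\le\|\nabla^sF_{j-1}\|_2^2+C_1a^2/\ell .
$$
We stop at level $J=\lfloor\ell/(4C_1a^2)\rfloor$, so that $\|\nabla^sF_j\|_2^2\le1/4$ for all $j\le J$.

On a cell that is not free, (13) gives $|\nabla^sF_{j-1}|\ge1$ everywhere. Hence at most a quarter of the cells of level $j$ are not free. It follows that at least half of the cubes $Q$ of level $j$ form a free cell $Q\times R$ with at least $N_j/2$ cubes $R$.

*Step 3: orthogonality in $y$.* At level $j$, select $N_j/8$ of these cubes $Q$, and set $c_{QR}=0$ for all other $Q$. Number the selected cubes consecutively, level after level. Let $Q_k$ have center $z_k$ and level $j(k)$. At most $N_j/4$ cubes are selected up to level $j$.

We treat the selected cubes in order. For $Q_k$ of level $j$, consider
$$
g_k(y)=\sum_{R:\,Q_k\times R\text{ free}}c_{Q_kR}\,\chi\Big(\frac{y-z_R}{h_j}\Big).
$$
Requiring $g_k$ to be orthogonal in $L^2(X,dy)$ to $g_1,\dots,g_{k-1}$ imposes at most $N_j/4$ homogeneous linear equations on at least $N_j/2$ coefficients in $[-1,1]$. Choose an extreme point of this polytope. At most $N_j/4$ of its coordinates lie in $(-1,1)$, so at least $N_j/4$ equal $\pm1$. Thus $\|\chi\|_2^2/4\le\|g_k\|_2^2\le1$.

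Let $K$ be the total number of selected cubes, and put
$$
e_k=\frac{g_k}{\|g_k\|_2},\qquad\psi_k(x)=\psi\Big(\frac{x-z_k}{h_{j(k)}}\Big),\qquad b_k=a\,h_{j(k)}^s\|g_k\|_2 .
$$
The $e_k$ are orthonormal. Since $h_j^{2s}N_j=1$, we obtain
$$
F_J=\sum_{k\le K}b_k\,\psi_k\otimes e_k,\qquad\sum_{k\le K}b_k^2\ge cJa^2\ge c\ell .\tag{14}
$$

*Step 4: orthogonality in $x$.* Call a positive quantity *moderate* if it is at most $\exp(2^{C\ell})$ for some $C$ depending only on $d$. Since $J\le C\ell2^{d\ell}$, the $J$th power of a moderate quantity is moderate. So is the product of two moderate quantities. The quantities $1/h_J$, $K$, $1/b_k$, $\|\psi_k\|_{C^s}$ and $\|e_k\|_{C^s}$ are all moderate.

For a small $\eta>0$ to be chosen, let $\mu_0=\sum_kp_k\delta_{z_k}$, with $p_k$ proportional to $\eta^{j(k)}$. The center of a cube is a vertex of every finer grid, and finer spikes vanish there. Therefore
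$$
\psi_k(z_l)=\delta_{kl}\qquad\text{whenever }j(l)\le j(k).\tag{15}
$$
Apart from $z_l$, the function $\psi_l$ can thus be nonzero only at atoms of mass at most $\eta p_l$. So for all $i,l$,
$$
\big|p_l^{-1}\langle\psi_l,\psi_i\rangle_{\mu_0}-\psi_i(z_l)\big|\le K\eta .\tag{16}
$$

Apply Gram–Schmidt orthogonalization in $L^2(\mu_0)$, without normalizing, to obtain $\tilde\psi_k=\psi_k-\sum_{i<k}u_{ki}\psi_i$. The coefficients solve
$$
\sum_{i<k}p_l^{-1}\langle\psi_l,\psi_i\rangle_{\mu_0}\,u_{ki}=p_l^{-1}\langle\psi_l,\psi_k\rangle_{\mu_0},\qquad l<k .
$$
By (15) and (16), each right-hand side has modulus at most $K\eta$. The matrix of the system is within $K^2\eta$, in operator norm, of $\Psi=(\psi_i(z_l))_{l,i<k}$.

The entries of $\Psi-I$ are bounded by $1$ and vanish unless $j(i)<j(l)$. Hence $(\Psi-I)^J=0$ and $\|\Psi^{-1}\|\le JK^J$. If $JK^{J+2}\eta\le1/2$, it follows that $|u_{ki}|\le2JK^{J+2}\eta$. Thus there is a moderate $D$, independent of $\eta$, such that
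$$
\|\tilde\psi_k-\psi_k\|_{C^s}\le D\eta\qquad\text{whenever }\eta\le1/D.\tag{17}
$$

We may assume that $D\ge K$ and $\eta\le1/(2D)$. Then $\tilde\psi_k(z_k)\ge1/2$. Orthogonal projection does not increase the norm, so (16) gives
$$
\frac{p_k}4\le\int\tilde\psi_k^2\,d\mu_0\le2p_k,\qquad\int\tilde\psi_k^4\,d\mu_0\ge\frac{p_k}{16}.\tag{18}
$$

*Step 5: separation.* Choose $t_1,\dots,t_K\in[0,\eta]$ successively so that the numbers
$$
t_k+\log\Big(b_k^2\int\tilde\psi_k^2\,d\mu_0\Big)
$$
are pairwise at least $\eta/(4K)$ apart. This is possible because each earlier choice excludes an interval of length at most $\eta/(2K)$. Define
$$
f_k=e^{t_k/2}b_k\tilde\psi_k,\qquad F=\sum_{k\le K}f_k\otimes e_k .
$$
By (17), $\|F-F_J\|_{C^s}\le D'\eta$ for a moderate $D'$ independent of $\eta$. Fix $\eta=1/\max(2D,D')$. Then $\|F\|_{C^s}\le C$, and $1/\eta$ is moderate.

The $f_k$ are orthogonal in $L^2(\mu_0)$. Since $p_k\ge\eta^J/K$, (18) shows that the reciprocals of $\sigma_k^2=\int f_k^2\,d\mu_0$ are moderate. The numbers $0,\sigma_1^2,\dots,\sigma_K^2$ are pairwise at least
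$$
\gamma=\frac\eta{4K}\min_k\sigma_k^2
$$
apart, and $1/\gamma$ is moderate. Finally, (14) and (18) give
$$
\sum_k\frac{\int f_k^4\,d\mu_0}{\int f_k^2\,d\mu_0}\ge\frac1{32}\sum_kb_k^2\ge c\ell .
$$
Divide $F$ by a constant depending only on $d$, so that $\|F\|_{C^s}\le1$. This changes $\gamma$ and the last sum only by constant factors. By (9), $V\ge c\ell\ge\gamma$ for large $\ell$. ∎

## References

R. A. Adams and J. J. F. Fournier. *Sobolev Spaces*. Second edition, Academic Press, 2003.

E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108, 2018.

H. Brezis and T. Gallouet. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.*, 4:677–681, 1980.

I. Daubechies. Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*, 41:909–996, 1988.

Y. De Castro, C. Lacour, and T. M. Pham Ngoc. Adaptive estimation of nonparametric geometric graphs. arXiv:1708.02107, 2017.

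M. Dias. Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355, 2026.

V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

X. Fang. *The Cauchy Integral of Calderón and Analytic Capacity*. PhD thesis, Yale University, 1990.

Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018. arXiv:1802.08405.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

T. Kato. Variation of discrete spectra. *Commun. Math. Phys.*, 111:501–504, 1987.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6:113–167, 2000.

R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662, 2026.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *J. Mach. Learn. Res.*, 11:905–934, 2010.

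M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, 2023.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. In *SODA*, pages 489–516, 2025.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 36:555–586, 2008.
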